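# Canonical and Minimum Covers of Nonembedded Conditional Independencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—When several experts pool their conditional independencies, deleting redundant statements leaves a *minimal* cover. Such a cover is neither unique nor as small as possible. We ask whether a unique cover, or a smallest one, can be computed efficiently. Our results concern *nonembedded* independencies on $n$ variables and hold equally for multivalued dependencies. We construct in polynomial time a *canonical cover*, which depends only on the logical content of the input and has at most $n/2$ times the least possible number of keys. It yields a polynomial-time test for whether the input has an undirected perfect-map, chordal or not. In contrast with functional dependencies, a *minimum* cover cannot be approximated in polynomial time within $n^{1-\varepsilon}$ unless P = NP. For inputs with an undirected perfect-map, minimizing the number of keys is NP-complete but approximable within $1+\ln n$. When the perfect-map is an acyclic hypergraph, a min-max formula gives the least number of keys in polynomial time.

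**Index Terms**—Conditional independence, multivalued dependencies, minimum cover, canonical cover, perfect-map, minimal separators.

## 1 Introduction

The structure of a probabilistic network is often assembled from independencies reported by different experts. Wong and Butz [22] automated this task for nonembedded independencies, that is, those involving every variable. They call such independencies *generalized multivalued dependencies* (GMVDs). Their method pools the reports and deletes redundant statements one at a time. If the outcome is conflict-free, it is turned into an acyclic hypergraph that represents it exactly.

The irredundant set is called both a minimal cover and a minimum cover in [22]. For functional dependencies, little is lost by identifying these notions, since an irredundant cover with closed right sides has the fewest possible members [16], [21]. There is also a canonical cover of that size [12]. For GMVDs, Wong and Butz observe that equivalent minimal covers can have different keys (left sides). This raises two questions. Is there a cover determined by what the experts know, regardless of how they state it? And how hard is it to find a cover that really is smallest?

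We answer both by identifying certain *critical sets* of variables that every cover must account for. Taking one statement per critical set gives a canonical cover, computable in polynomial time. For a graph, the critical sets correspond to the minimal separators. This lets us decide in polynomial time whether pooled GMVDs have an undirected perfect-map, even when they are not conflict-free.

A single statement may account for many critical sets, so finding a minimum cover is a coloring problem. Table 1 summarizes its complexity.

**TABLE 1. Minimum covers of nonembedded independencies on $n$ variables**

| Perfect-map assumed | Fewest keys | Fewest GMVDs $X\Rightarrow\Rightarrow Y\mid Z$ |
|---|---|---|
| None | ratio $n/2$; ratio $n^{1-\varepsilon}$ is NP-hard | ratio $n-1$; ratio $n^{1-\varepsilon}$ is NP-hard |
| Undirected graph | NP-complete; ratio $1+\ln n$ | NP-complete; ratio $O(\log^2 n)$ |
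| Acyclic hypergraph | exact in polynomial time | exact formula; ratio 2 |

Section 2 fixes terminology, and Section 3 reviews earlier work. Section 4 develops the canonical cover and the test for perfect-maps. Minimum covers are treated in Section 5, and Section 6 concludes.

## 2 Basic Notions

### 2.1 Statements and Covers

Let $\mathcal N$ be a set of $n$ variables, each with a finite domain of at least two values. A *statement* $g$ has the form
$$X\Rightarrow\Rightarrow W_1\mid\cdots\mid W_m,\qquad m\ge 2,$$
where the nonempty *blocks* $W_1,\dots,W_m$ partition $V(g)=\mathcal N-X$. It asserts that the blocks are mutually independent given the *key* $X$. A statement with two blocks is a *GMVD*. As usual, $X\Rightarrow\Rightarrow Y$ says that $Y-X$ is independent of the remaining variables given $X$.

Throughout, $G$ is a nonempty set of statements. It *implies* $g$ if every distribution satisfying $G$ satisfies $g$. Distributions need not be positive. A set $F$ is a *cover* of $G$ if each of the two sets implies every member of the other. We do not require $F\subseteq G$. A cover is *minimal* if no proper subset of it is a cover.

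Let $\kappa(G)$ be the least number of statements in a cover of $G$. Statements with the same key can be merged, so this is also the least number of keys. Let $\beta(G)$ be the least size of a cover consisting of GMVDs. By numbering the blocks in binary and using one GMVD per digit, we obtain
$$\kappa(G)\le\beta(G)\le\lceil\log_2 n\rceil\,\kappa(G).\tag{1}$$

### 2.2 Connected Sets

A statement $g$ *cuts* a set $U$ if $U\subseteq V(g)$ and $U$ meets at least two blocks of $g$. A nonempty set is *connected* (for $G$) if no member of $G$ cuts it, and *disconnected* otherwise.

Singletons are connected, and the union of two intersecting connected sets is connected. Every set $V$ is therefore partitioned by its maximal connected subsets, called its *components*. The next proposition restates known facts [1], [9], [18], [20]. A proof is included in the Appendix.

**Proposition 1.** *$G$ implies $g$ if and only if $g$ cuts no connected set. In that case, $g$ is implied by at most $n-1$ members of $G$. The components of a set can be computed in polynomial time.*

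Hence two sets of statements are covers of each other exactly when they have the same connected sets. The components of $\mathcal N-X$ form the dependency basis of $X$. For a disconnected set $V$, let $s(V)$ be the statement with key $\mathcal N-V$ whose blocks are the components of $V$. It is implied by $G$.

Proposition 1 is the only property of distributions that we use. It also holds for multivalued dependencies (MVDs) in relations, so all our results apply to MVDs.

A set *crosses* $Q$ if it meets both $Q$ and $\mathcal N-Q$. A nonempty set $Q\subseteq V$ is a *part* of $V$, written $Q\sqsubseteq V$, if it is a union of components of $V$. Equivalently, no connected subset of $V$ crosses $Q$. The components of $Q$ are then components of $V$, so $\sqsubseteq$ is a partial order. Moreover,
$$Q\sqsubseteq V\ \text{ and }\ Q\subseteq V'\subseteq V\quad\text{imply}\quad Q\sqsubseteq V'.\tag{2}$$

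### 2.3 Graphs and Hypergraphs

Let $H$ be an undirected graph on $\mathcal N$. Let $G_H$ be the set of all statements in which no edge of $H$ joins two different blocks. The connected sets for $G_H$ are those that induce connected subgraphs. We call $H$ a *perfect-map* of $G$ if $G$ is a cover of $G_H$.

Write $\partial K$ for the set of vertices outside $K$ with a neighbor in $K$. A component $K$ of $H-X$ is a *full component* of $X$ if $\partial K=X$. A set with at least two full components is a *minimal separator*. This includes $X=\emptyset$ when $H$ is disconnected. Two sets *touch* if they intersect or are joined by an edge.

We regard an *acyclic hypergraph* $\mathcal H$ as the family of maximal cliques of a chordal graph, and call it a perfect-map when that graph is one. Its hyperedges can be arranged in a *join tree*, in which the hyperedges containing any given variable form a subtree [2]. The conflict-free covers of [22] have acyclic perfect-maps [22, Theorem 2].

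## 3 Related Research

Maier [16] showed that a cover with the fewest functional dependencies can be found in polynomial time, although minimizing the number of attribute occurrences is NP-hard. Guigues and Duquenne [12] gave a canonical minimum cover built from quasi-closed sets; see Wild [21] for a survey. Our quasi-connected sets are modeled on theirs. Our measures $\kappa$ and $\beta$ ignore the length of a statement, so they correspond to Maier's tractable measure.

For MVDs, Özsoyoğlu and Yuan [19] construct irredundant covers made of reduced dependencies, and Hermo and Ozaki [14] learn an equivalent set from queries. We know of no earlier determination of the complexity of a smallest cover. The following example shows that deleting statements and shortening keys do not suffice, even for conflict-free input.

**Example 1.** Let $\mathcal N$ be the disjoint union of the sets $S_t=\{a_t,b_t,c_t\}$, $1\le t\le r$, where $r\ge2$. Let $G$ consist of
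$$\emptyset\Rightarrow\Rightarrow S_1\mid\cdots\mid S_r\qquad\text{and}\qquad \{c_t\}\Rightarrow\Rightarrow\{a_t\},\quad 1\le t\le r.$$
The connected sets are the nonempty subsets of a single $S_t$, other than $\{a_t,b_t\}$. No statement can be deleted and no key can be shortened. Yet the last $r$ statements can be replaced by
$$\{c_1,\dots,c_r\}\Rightarrow\Rightarrow\{a_1,\dots,a_r\}\mid\{b_1,\dots,b_r\}$$
without changing the connected sets. Two keys do the work of $r+1$.

The link between independence and abstract connectedness was studied by Matúš [17]. Sets of MVDs with an undirected perfect-map are characterized in [2] by an intersection property of their closure, a condition on exponentially many statements. Goodman and Tay [10] treat the narrower class of sets equivalent to a join dependency. We know of no earlier polynomial-time test for the whole class.

## 4 Constructing the Canonical Cover

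### 4.1 Critical Sets

A disconnected set $Q$ is *quasi-connected* if $Q\cup C$ is connected for every connected set $C$ that crosses $Q$. A quasi-connected set is *critical* if it is not a part of any other quasi-connected set. Every quasi-connected set is thus a part of a critical set. Both notions depend only on the family of connected sets.

**Proposition 2.** *For a disconnected set $Q$, the following are equivalent:*

1. *$Q$ is quasi-connected.*
2. *$Q\sqsubseteq V(g)$ for every statement $g$ that is implied by $G$ and cuts $Q$.*
3. *$Q\sqsubseteq V(g)$ for every $g\in G$ that cuts $Q$.*

**Proof.** Assume 1, and let $g$ be as in 2. If a connected set $C\subseteq V(g)$ crossed $Q$, then $g$ would cut the connected set $Q\cup C$, contrary to Proposition 1. This proves 2, and 2 contains 3.

Assume 3, let $C$ be a connected set crossing $Q$, and suppose that some $g\in G$ cuts $Q\cup C$. The set $C$ lies in one block of $g$, and $Q$ meets that block. Some other block must also meet $Q$, so $g$ cuts $Q$. Hence $Q\sqsubseteq V(g)$, although $C\subseteq V(g)$ crosses $Q$. This contradiction shows that $Q\cup C$ is connected. □

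By Condition 3, quasi-connectedness can be tested in polynomial time.

**Proposition 3.** *A set $F$ of statements implied by $G$ is a cover of $G$ if and only if every quasi-connected set is cut by a member of $F$.*

**Proof.** A cover cuts every disconnected set. Conversely, suppose that $F$ is not a cover. Every set connected for $G$ is connected for $F$, so some set is connected for $F$ but not for $G$. Let $Q$ be such a set, maximal under inclusion.

If $C$ is connected for $G$ and crosses $Q$, then $Q\cup C$ is connected for $F$ and larger than $Q$. It is therefore connected for $G$. Thus $Q$ is quasi-connected, and no member of $F$ cuts it. □

**Proposition 4.** *Two distinct critical sets that are parts of the same set are disjoint.*

**Proof.** Let $U,U'\sqsubseteq V$ be intersecting critical sets. By (2), both are parts of $U\cup U'$, which is therefore disconnected. Let $C$ be a connected set crossing $U\cup U'$, and assume by symmetry that $C$ meets $U$. Then $C$ crosses $U$, so $U\cup C$ is connected. This set crosses $U'$, so $U\cup U'\cup C$ is connected. Hence $U\cup U'$ is quasi-connected, and criticality gives $U=U\cup U'=U'$. □

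We define the *canonical cover* of $G$ as
$$G^*=\{s(U)\mid U\text{ is critical}\}.$$

**Theorem 1.** *Let $G$ be a set of nonembedded statements.*

1. *In every cover $F$, each critical set is a part of $V(g)$ for some $g\in F$. Conversely, if each critical set is a part of one of the disconnected sets $V_1,\dots,V_k$, then $\{s(V_1),\dots,s(V_k)\}$ is a cover.*
2. *$G^*$ is a minimal cover of $G$. Two sets are covers of each other if and only if they have the same canonical cover.*
3. *$|G^*|\le (n/2)\,\kappa(G)$.*

**Proof.** A critical set is cut by some $g\in F$, and is then a part of $V(g)$ by Proposition 2. For the converse, each quasi-connected set $Q$ is a part of a critical set, and hence of some $V_i$. It contains at least two components of $V_i$, so $s(V_i)$ cuts it. Proposition 3 completes the proof of 1.

By 1, $G^*$ is a cover. It is minimal because no critical set is a part of another. It is defined from the connected sets alone, which proves 2.

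Every critical set has at least two elements. By Proposition 4, at most $n/2$ critical sets are parts of any one $V(g)$. Applying 1 to a smallest cover gives 3. □

The ratio in 3 can be linear in $n$. In Example 1, the critical sets are $\mathcal N$ and the $n/3$ sets $\{a_t,b_t\}$, while $\kappa(G)=2$.

### 4.2 A Construction Algorithm

Every critical set is a part of $V(g)$ for some $g\in G$, but $V(g)$ may have exponentially many parts. The following algorithm avoids listing them.

**Algorithm 1**

```
procedure Refine(V)
  if V is empty or connected, then return
  if V is quasi-connected, then record V and return
  choose f in G such that f cuts V and V is not a part of V(f)
  let C_1, ..., C_p be the components of V(f) that cross V
  for i := 1 to p, call Refine(V ∩ C_i)
  call Refine(V − (C_1 ∪ ... ∪ C_p))
end Refine

procedure Canonical-Cover(G)
  for each g in G, call Refine(V(g))
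  discard each recorded set that is a proper part of a recorded set
  return { s(U) | U is a remaining recorded set }
end Canonical-Cover
```

**Example 2.** On $\{A_1,\dots,A_5\}$, Wong and Butz give the equivalent minimal covers
$$G_1=\{A_5\Rightarrow\Rightarrow A_2,\ \ A_1A_5\Rightarrow\Rightarrow A_3\},\qquad G_2=\{A_5\Rightarrow\Rightarrow A_2,\ \ A_1A_2A_5\Rightarrow\Rightarrow A_3\}.$$
We run the algorithm on $G_1$. The set $A_1A_2A_3A_4$ is recorded at once, and its components are $A_2$ and $A_1A_3A_4$. The set $A_2A_3A_4$ is cut by the first statement and crossed by $A_1A_3A_4$. It is divided into $A_3A_4$, which is recorded, and $A_2$, which is connected. The canonical cover is therefore $G_2$.

**Theorem 2.** *Algorithm 1 computes $G^*$ in time polynomial in $n$ and $|G|$.*

**Proof.** The statement $f$ exists by Proposition 2, and $p\ge1$. Since $f$ cuts $V$, we have $V\not\subseteq C_1$. The recursive calls thus partition $V$ into at least two nonempty pieces. Each $g$ consequently causes $O(n)$ calls, each taking polynomial time.

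We show by induction on $|V|$ that Refine$(V)$ records every critical set $U\sqsubseteq V$. Such a set $V$ is disconnected. If it is quasi-connected, then $U=V$. Otherwise, consider the chosen statement $f$.

If $U$ lies in one component of $V(f)$, it lies in one piece. If not, $s(V(f))$ cuts $U$, and Proposition 2 gives $U\sqsubseteq V(f)$. No $C_i$ is contained in $V$, so $U$ misses every $C_i$ and lies in the last piece. In both cases, $U$ is a part of its piece by (2), and the induction hypothesis applies.

By Theorem 1, all critical sets are recorded. Every recorded set is quasi-connected, so the discarding step leaves exactly the critical ones. □

### 4.3 Recognizing Sets with a Perfect-Map

For a minimal separator $X$ of a graph $H$, let $U_X$ be the union of all its full components.

**Proposition 5.** *A set is quasi-connected for $G_H$ if and only if it is a union of at least two full components of one minimal separator. The map $X\mapsto U_X$ is a bijection from the minimal separators to the critical sets.*

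**Proof.** Let $Q$ be quasi-connected and $X=\partial Q$. Each $x\in X$ lies on an edge crossing $Q$, so $Q\cup\{x\}$ is connected. Thus $x$ has a neighbor in every component of $Q$, and these components are full components of $X$.

Conversely, let $Q$ be a union of at least two full components of $X$. A connected set $C$ crossing $Q$ contains a vertex of $X$. That vertex has a neighbor in every component of $Q$, so $Q\cup C$ is connected.

Finally, any component of $Q$ determines $X$. Hence the quasi-connected sets that are maximal under $\sqsubseteq$ are the sets $U_X$, and distinct separators give distinct sets. □

**Theorem 3.** *If a graph $H$ has $\sigma$ minimal separators, then $2\sigma/n\le\kappa(G_H)\le\sigma$. Given any set $G$ of nonembedded statements, one can decide in polynomial time whether it has an undirected perfect-map, and construct that map if it exists.*

**Proof.** The bounds follow from Theorem 1 and Proposition 5.

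The only possible perfect-map of $G$ is the graph $H$ whose edges are the connected sets of size two. Every set connected in $H$ is connected for $G$, so $G_H$ implies $G$. It remains to decide whether $G$ implies $G_H$.

The algorithm of Berry, Bordat, and Cogis [3] lists the minimal separators of a graph, producing the first $j$ of them (or all, if there are fewer) in time polynomial in $n$ and $j$. For a disconnected graph, we run it on each component and add $\emptyset$.

If more than $n|G|/2$ separators appear, then $\kappa(G_H)>|G|$, and we answer no. Otherwise, we have all the minimal separators, and Proposition 5 gives the canonical cover of $G_H$. We test by Proposition 1 whether $G$ implies each of its members. □

## 5 Computing a Minimum Cover

### 5.1 Arbitrary Sets of Statements

The deletion procedure of [22] can miss the minimum by a factor linear in $n$, as Example 1 shows. We now prove that no efficient procedure has a substantially better guarantee. The upper bound below is the analogue of Gottlob's bound for functional dependencies [11].

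**Theorem 4.** *Every minimal cover of $G$ has at most $(n-1)\kappa(G)$ members. Unless P = NP, there is no $\varepsilon>0$ for which a polynomial-time algorithm returns, for every set $G$ of GMVDs, a cover with at most $n^{1-\varepsilon}\beta(G)$ statements.*

Since $\kappa\le\beta$, both assertions apply to both measures.

**Proof.** Let $F$ be a minimal cover. Each member of a smallest cover is implied by at most $n-1$ members of $F$. Together these members form a cover, so they exhaust $F$.

For the second assertion, we use Zuckerman's theorem [23]: for every $\delta>0$, approximating the chromatic number of an $m$-vertex graph within $m^{1-\delta}$ is NP-hard.

*The construction.* Let $\Gamma$ be a graph with $m\ge2$ vertices and chromatic number $\chi$. Put $\ell=\lceil\log_2m\rceil$, and choose a family $\mathcal R$ of $m$ distinct $\ell$-element subsets of $\{1,\dots,2\ell\}$.

For each vertex $t$, create a set $S_t$ consisting of a variable $a_t$ and a copy $D_t$ of $\{1,\dots,2\ell\}$. Write $R_t$ for the copy of $R\in\mathcal R$ in $D_t$. Let $\mathcal N$ be the disjoint union of the sets $S_t$, so that $n=m(2\ell+1)$.

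We describe a GMVD by its two blocks, the key being all other variables. The set $G$ consists of
$$g_t:\quad S_t\ \Big|\ \bigcup\{S_u\mid u\ne t,\ u\text{ is not adjacent to }t\},$$
omitted when the second block is empty, and
$$f_{t,R}:\quad \{a_t\}\mid R_t\qquad(R\in\mathcal R).$$

*A coloring gives a cover.* For each class $I$ of an optimal coloring and each $R\in\mathcal R$, form
$$f_{I,R}:\quad\{a_t\mid t\in I\}\ \Big|\ \bigcup_{t\in I}R_t.$$
Let $C\subseteq V(f_{I,R})$ be connected and meet $S_t$. Since $I$ is independent, $g_t$ would cut $C$ unless $C\subseteq S_t$. As $f_{t,R}$ does not cut $C$, neither does $f_{I,R}$. Hence $G$ implies $f_{I,R}$.

Conversely, for $t\in I$, the statement $f_{I,R}$ cuts every set that $f_{t,R}$ cuts. So the $g_t$ and the $f_{I,R}$ form a cover, and
$$\beta(G)\le m+m\chi\le2m\chi.\tag{3}$$

*A cover gives a coloring.* Put $Q_{t,R}=\{a_t\}\cup R_t$. The only member of $G$ that cuts this set is $f_{t,R}$, and $V(f_{t,R})=Q_{t,R}$. By Proposition 2, $Q_{t,R}$ is quasi-connected. Every nonempty subset of $D_t$ is connected, so the components of $Q_{t,R}$ are $\{a_t\}$ and $R_t$.

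Let $F$ be any cover, and suppose that $g\in F$ cuts both $Q_{t,R}$ and $Q_{u,R'}$. By Proposition 2, the sets $\{a_t\}$, $R_t$, $\{a_u\}$, and $R'_u$ are components of $V(g)$. If $t=u$, then $R=R'$, because $R_t\cup R'_t$ is connected. If $t\ne u$, then $t$ and $u$ are nonadjacent, because otherwise $\{a_t,a_u\}$ would be connected.

It follows that
$$I_g=\{t\mid g\text{ cuts }Q_{t,R}\text{ for some }R\}$$
is independent, and that each vertex belongs to $I_g$ for at least $m$ different $g\in F$. In particular, $|F|\ge m$.

By averaging, every set of vertices has at least a fraction $m/|F|$ of its members in one $I_g$. Give these vertices a new color and repeat with the rest. After $j\ge1$ rounds, fewer than $me^{-jm/|F|}$ vertices remain. In polynomial time, we therefore obtain a coloring with at most $(|F|/m)(1+\ln m)$ colors.

If $|F|\le n^{1-\varepsilon}\beta(G)$, then by (3) this coloring uses at most $2n^{1-\varepsilon}(1+\ln m)\chi$ colors. Since $n=O(m\log m)$, this is less than $m^{1-\varepsilon/2}\chi$ for large $m$. □

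### 5.2 Sets with an Undirected Perfect-Map

Suppose that $G$ has a perfect-map $H$ with $\sigma$ minimal separators. Let $\Theta$ be the graph whose vertices are the critical sets, two of them being adjacent when they touch.

Distinct critical parts of one set are disjoint by Proposition 4, and no edge joins them. Conversely, critical sets of which no two touch are all parts of their union. Theorem 1 therefore gives
$$\kappa(G)=\chi(\Theta),\tag{4}$$
and converts any coloring of $\Theta$ into a cover with one statement per color.

Gartland et al. [7] bound the number of minimal separators in the touching graph of *connected* sets. Critical sets are disconnected, but their idea can be adapted. The proof of the next proposition is in the Appendix.

**Proposition 6.** *Every induced subgraph of $\Theta$ has at most $n^2\sigma$ minimal separators.*

**Theorem 5.** *For sets $G$ with an undirected perfect-map, the following hold:*

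1. *A cover with at most $(1+\ln n)\kappa(G)$ statements can be found in polynomial time. So can a cover with $O(\log^2n)\beta(G)$ GMVDs.*
2. *Given $G$ and $k$, deciding whether $\kappa(G)\le k$ is NP-complete. The same holds for $\beta(G)$.*

**Proof.** Since $\sigma\le n|G|/2$, the graph $\Theta$ has polynomial size. A largest independent set of a graph can be found in time polynomial in its numbers of vertices and minimal separators [4], [5]. By Proposition 6, we can thus color $\Theta$ in polynomial time by repeatedly removing a largest independent set. This is the greedy algorithm for set cover, whose ratio is at most $1+\ln s$ for sets of size at most $s$ [15]. Here $s\le n/2$. Assertion 1 follows from (4) and the conversion used in (1).

Both problems in 2 are in NP, because covers of polynomial size exist and can be checked by Proposition 1. For hardness, we use the NP-completeness of deciding whether a given family of circular arcs can be colored with a given number of colors [6]. Represent the arcs as the point sets of paths in a cycle with $q\ge4$ points, where $q$ is polynomial in the number of arcs. Let $\Gamma$ be their intersection graph.

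For each given arc $t$, create three variables $a_t,b_t,c_t$, all carrying that arc. For each edge of the cycle, create a variable whose arc consists of the two ends of that edge. In $H$, join two variables when their arcs meet, except that $a_t$ and $b_t$ are not joined. Let $K$ and $K'$ be two full components of a minimal separator $X$.

*Case 1: an arc of $K$ meets an arc of $K'$.* The two variables concerned are nonadjacent, so they are $a_t$ and $b_t$ for some $t$. They have the same neighbors, so $K$ and $K'$ are singletons and $X=\partial\{a_t\}$. All neighbors of $c_t\in X$ lie in $X\cup\{a_t,b_t\}$, so there is no third full component. Thus $U_X=\{a_t,b_t\}$. Every $t$ gives such a separator.

*Case 2: the point sets $I$ and $I'$ covered by $K$ and $K'$ are disjoint.* Both are paths of the cycle. The variable of a cycle edge with exactly one end in $I$ belongs to $\partial K=\partial K'$, so its other end lies in $I'$. Hence $I'$ is the complement of $I$.

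If $a_t$ or $b_t$ is in $K$, then so is $c_t$, since $c_t$ has a neighbor in $K$ and none in $K'$. It follows that every variable whose arc meets $I$ lies in $K\cup X$. The same holds for $I'$ and $K'$. Hence $U_X=K\cup K'=\mathcal N-X$, and this set touches every other critical set. Moreover, $K$ consists of the variables whose arcs lie inside $I$. So the number $p$ of separators in this case is at most $q^2$.

We can therefore list all minimal separators of $H$ and compute the canonical cover $G$ of $G_H$ in polynomial time. The graph $\Theta$ consists of a copy of $\Gamma$ and $p$ vertices adjacent to all others. By (4), $\kappa(G)=p+\chi(\Gamma)$.

Finally, every quasi-connected set here is critical and has two components. For each color class of $\Theta$, put one component of each member in a first block and the other in a second. By Proposition 3, the resulting GMVDs form a cover. Hence $\beta(G)=\kappa(G)$. □

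### 5.3 Sets with an Acyclic Perfect-Map

Now let $G$ have an acyclic hypergraph $\mathcal H$ as a perfect-map. It can be found by Theorem 3. Let $\mathcal K$ be the family of all full components of minimal separators. Call a function $d$ from $\mathcal K$ to the positive integers *admissible* if
$$\sum_{K\in\mathcal K,\ \partial K=X}2^{-d(K)}\le1\qquad\text{for every minimal separator }X.\tag{5}$$

Let $T(V)$ be the set of hyperedges that meet $V$. Two sets $V$ and $V'$ touch exactly when $T(V)\cap T(V')\neq\emptyset$. The following proposition is proved in the Appendix.

**Proposition 7.** *Choose one full component $K_X$ of each minimal separator $X$. In polynomial time, one can construct a join tree in which, for every $X$, the set $T(Q)$ is a subtree whenever $Q$ is a union of full components of $X$ that includes $K_X$.*

We also use a standard fact about subtrees (see [8]). If each node of a tree lies in at most $b$ members of a list of subtrees, then the list can be colored with $b$ colors so that intersecting subtrees receive different colors. Indeed, root the tree and color greedily in order of the depth of the top node. Every earlier subtree that meets the current one contains its top node.

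**Theorem 6.** *If $G$ has the acyclic hypergraph $\mathcal H$ as a perfect-map, then*
$$\kappa(G)=\max_{h\in\mathcal H}\ \bigl|\{K\in\mathcal K\mid K\cap h\ne\emptyset\}\bigr|\tag{6}$$
*and*
$$\beta(G)=\min_{d\ \mathrm{admissible}}\ \max_{h\in\mathcal H}\ \sum_{K\in\mathcal K,\ K\cap h\neq\emptyset}d(K).\tag{7}$$
*A cover with $\kappa(G)$ statements, and a cover with at most $2\beta(G)$ GMVDs, can be found in polynomial time.*

**Proof.** A hyperedge meets at most one full component of each separator. Hence the right side of (6) is the largest number of critical sets meeting one hyperedge. These sets form a clique of $\Theta$. By Proposition 7, the sets $T(U_X)$ are subtrees of a join tree, so greedy coloring needs no more colors than that. Now (4) gives (6), together with a smallest cover.

*Lower bound in (7).* Let $F$ be a cover consisting of GMVDs. For $K\in\mathcal K$, let $F_K$ be the set of $g\in F$ for which $K$ is a component of $V(g)$, and put $d(K)=|F_K|$. Distinct sets meeting one hyperedge touch, so they cannot be components of the same $V(g)$. Every sum in (7) is therefore at most $|F|$.

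Let $K\ne K'$ be full components of $X$. Their union is quasi-connected, so some $g\in F$ cuts it. By Proposition 2, $g\in F_K\cap F_{K'}$, and $K$ and $K'$ lie in different blocks of $g$. In particular, $d$ is positive.

We now apply the counting argument behind Hansel's lemma [13]. Select one block of each $g\in F$, uniformly and independently. The event that $K$ lies in the selected block of every $g\in F_K$ has probability $2^{-d(K)}$. For different full components of $X$, these events are disjoint. Hence $d$ satisfies (5).

*Upper bound in (7).* Let $d$ be admissible, and let $b$ be the largest of its sums in (7). By (5) and Kraft's theorem, the full components of each $X$ can be given binary words of lengths $d(K)$, none a prefix of another. Choose $K_X$ to have a longest word. For $1\le j\le d(K_X)$, let $Q_{X,j}$ be the union of the full components $K$ of $X$ with $d(K)\ge j$.

By Proposition 7, the sets $T(Q_{X,j})$ are subtrees of one join tree. Each hyperedge lies in $T(Q_{X,j})$ for at most $b$ pairs $(X,j)$. We can thus color the pairs with $b$ colors so that sets of the same color do not touch.

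For each color, form two blocks by placing each component of each $Q_{X,j}$ of that color according to the $j$th digit of its word. Discard the color if a block is empty. No edge joins the two blocks, so the resulting GMVD is implied by $G$.

Let $Q$ be quasi-connected, and hence a union of at least two full components of some $X$. Let $j-1$ be the length of the longest common prefix of their words. No word is a prefix of another, so all these words have length at least $j$, and both digits occur in position $j$. Thus $Q\subseteq Q_{X,j}$, and the GMVD for the color of $(X,j)$ cuts $Q$. By Proposition 3, we have a cover with at most $b$ GMVDs.

*The factor 2.* By (1) and (7), an optimal $d$ has values at most $M=n|G|$. Let $\varphi$ be the convex, decreasing, piecewise linear function on $[1,M]$ that interpolates $2^{-x}$ at the integers. Allow real values $d(K)\in[1,M]$, and replace $2^{-d(K)}$ by $\varphi(d(K))$ in (5). Then (7) becomes a linear program of polynomial size, with value at most $\beta(G)$.

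Round an optimal solution up. The result is admissible because $2^{-\lceil x\rceil}\le\varphi(x)$, and each value at most doubles. The preceding construction gives the required cover. □

**Example 3.** In Example 1, the hyperedges are $\{a_t,c_t\}$ and $\{b_t,c_t\}$. The family $\mathcal K$ consists of the sets $S_t$, $\{a_t\}$, and $\{b_t\}$. Each hyperedge meets two of them, so $\kappa(G)=2$. Formula (7) gives $\beta(G)=\lceil\log_2r\rceil+1$. Taking one GMVD for each edge of a join tree would use $2r-1$.

## 6 Conclusion

Pooled nonembedded independencies have a canonical cover that can be computed in polynomial time. Its size bound also gives an efficient test for whether the experts' combined knowledge is exactly that of a Markov network. This much of the theory of functional dependencies carries over.

Efficient minimization does not carry over, because one statement can account for many disjoint critical sets. For arbitrary input, simply deleting redundant statements already has nearly the best guarantee possible unless P = NP. An undirected perfect-map permits a logarithmic approximation of the number of keys, and an acyclic one permits an exact solution.

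Two points remain open. We do not know whether the logarithmic ratio in Theorem 5 is necessary, or whether (7) can be evaluated exactly in polynomial time.

## Appendix: Proofs of Propositions

**Proof of Proposition 1.** Given a nonempty set $C$, let the variables of $C$ all copy one fair coin, and let the other variables be constant. This distribution violates a statement exactly when the statement cuts $C$. If $C$ is connected, the distribution satisfies $G$. So no implied statement cuts a connected set.

Conversely, let $g$ have key $X$ and cut no connected set. We use the sound rules of symmetry, augmentation, transitivity, and union [22, Section 4.2]. Maintain a partition of $\mathcal N-X$ in which each class $B$ is a union of components of $\mathcal N-X$ and $X\Rightarrow\Rightarrow B$ has been derived. Begin with one class.

Suppose that $f\in G$ cuts a class $B$. The key of $f$ lies in $\mathcal N-B$, so augmentation gives $\mathcal N-B\Rightarrow\Rightarrow W$ for each block $W$ of $f$. Symmetry gives $X\Rightarrow\Rightarrow\mathcal N-B$, and transitivity gives $X\Rightarrow\Rightarrow W\cap B$. Replace $B$ by the nonempty sets $W\cap B$. No component is divided, since $f$ cuts none.

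After at most $n-1$ steps, every class is connected and is therefore a component. Each block of $g$ is a union of components, so the union rule yields $g$. The same loop computes the components of any set in polynomial time. □

**Proof of Proposition 6.** Let $U$ and $U'$ be touching critical sets, neither containing the other. They are not both parts of $U\cup U'$, so some connected $C\subseteq U\cup U'$ crosses one of them, say $U$. Then $U\cup C$ is connected and crosses $U'$. Hence $U\cup U'$ is connected.

Let $\mathcal A$ be a family of critical sets that is connected in $\Theta$. Its inclusion-maximal members also form a connected subgraph of $\Theta$. By the preceding paragraph, $\bigcup\mathcal A$ is either a critical set or connected in $H$.

Now let $\mathcal S$ be a minimal separator of an induced subgraph $\Theta'$, with two full components $\mathcal A$ and $\mathcal B$. The sets $P=\bigcup\mathcal A$ and $P'=\bigcup\mathcal B$ do not touch. After exchanging the two families if necessary, we find a set $A\supseteq P$ that does not touch $P'$, as follows.

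If $P$ or $P'$ is critical, assume it is $P$ and take $A=P$. Otherwise both are connected. Let $B$ be the component of $H-(P\cup\partial P)$ containing $P'$, and let $A$ be the component of $H-\partial B$ containing $P$. Since $\partial B\subseteq\partial P$, the sets $A$ and $B$ are distinct full components of $\partial B$.

In either case, $A$ is a critical set or a full component of a minimal separator of $H$. There are at most $(n+1)\sigma$ such sets.

Every member of $\mathcal S$ touches $P'$, so none is contained in $A$. Hence $\mathcal A$ is a component of the subgraph of $\Theta'$ induced by the sets contained in $A$. That subgraph has at most $n/2$ components, and $\mathcal A$ determines its neighborhood $\mathcal S$. The number of choices for $\mathcal S$ is at most $(n+1)\sigma n/2\le n^2\sigma$. □

**Proof of Proposition 7.** Start with any join tree, and label each edge with the intersection of its ends. For a connected set $K$, the hyperedges in $T(K)$ are linked by edges whose labels meet $K$. In particular, $T(K)$ is a subtree of every join tree.

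Fix a minimal separator $X$, and let $K\ne K'$ be full components of $X$. The subtrees $T(K)$ and $T(K')$ are disjoint. Each $x\in X$ occurs in both, and hence in every hyperedge on the shortest path between them. The first hyperedge of this path lies in $T(K)$ and properly contains $X$. We fix one such hyperedge $h_K$ for each $K$.

Since hyperedges are maximal cliques, $X$ is not itself a hyperedge. For every hyperedge $h\supseteq X$, the nonempty clique $h-X$ lies in one full component of $X$. Along the path above, this component changes from $K$ to $K'$. Some edge of the path therefore has label exactly $X$.

Delete all edges labeled $X$. Each $T(K)$ stays within one piece, and different full components lie in different pieces. Every piece contains an end of a deleted edge, and so contains some $T(K)$. The pieces thus correspond one-to-one to the full components. Reconnect them by joining $h_K$ to $h_{K_X}$ for each $K\ne K_X$.

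The result is a join tree. The subtree of a variable outside $X$ has lost no edge. The hyperedges containing a variable of $X$ form, in each piece, a subtree containing $h_K$, and the new edges link these subtrees.

All new edges have label $X$, so they survive when the operation is repeated for the other separators. In the final tree, each $T(K)$ with $\partial K=X$ and $K\ne K_X$ is adjacent to $T(K_X)$. This proves the claim. □

## References

[1] C. Beeri, "On the Membership Problem for Functional and Multivalued Dependencies in Relational Databases," *ACM Trans. Database Systems,* vol. 5, no. 3, pp. 241-259, 1980.

[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis, "On the Desirability of Acyclic Database Schemes," *J. ACM,* vol. 30, no. 3, pp. 479-513, 1983.

[3] A. Berry, J.-P. Bordat, and O. Cogis, "Generating All the Minimal Separators of a Graph," *Int'l J. Foundations of Computer Science,* vol. 11, no. 3, pp. 397-403, 2000.

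[4] V. Bouchitté and I. Todinca, "Listing All Potential Maximal Cliques of a Graph," *Theoretical Computer Science,* vol. 276, pp. 17-32, 2002.

[5] F.V. Fomin and Y. Villanger, "Finding Induced Subgraphs via Minimal Triangulations," *Proc. STACS,* pp. 383-394, 2010.

[6] M.R. Garey, D.S. Johnson, G.L. Miller, and C.H. Papadimitriou, "The Complexity of Coloring Circular Arcs and Chords," *SIAM J. Algebraic and Discrete Methods,* vol. 1, no. 2, pp. 216-227, 1980.

[7] P. Gartland, D. Lokshtanov, M. Pilipczuk, M. Pilipczuk, and P. Rzążewski, "Finding Large Induced Sparse Subgraphs in $C_{>t}$-Free Graphs in Quasipolynomial Time," *Proc. STOC,* 2021.

[8] F. Gavril, "The Intersection Graphs of Subtrees in Trees Are Exactly the Chordal Graphs," *J. Combinatorial Theory B,* vol. 16, pp. 47-56, 1974.

[9] D. Geiger and J. Pearl, "Logical and Algorithmic Properties of Conditional Independence and Graphical Models," *Annals of Statistics,* vol. 21, no. 4, pp. 2001-2021, 1993.

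[10] N. Goodman and Y.C. Tay, "A Characterization of Multivalued Dependencies Equivalent to a Join Dependency," *Information Processing Letters,* vol. 18, pp. 261-266, 1984.

[11] G. Gottlob, "On the Size of Nonredundant FD-Covers," *Information Processing Letters,* vol. 24, pp. 355-360, 1987.

[12] J.-L. Guigues and V. Duquenne, "Familles minimales d'implications informatives résultant d'un tableau de données binaires," *Mathématiques et Sciences Humaines,* vol. 95, pp. 5-18, 1986.

[13] G. Hansel, "Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables," *C. R. Acad. Sci. Paris,* vol. 258, pp. 6037-6040, 1964.

[14] M. Hermo and A. Ozaki, "Exact Learning of Multivalued Dependency Formulas," *Theoretical Computer Science,* vol. 716, pp. 4-14, 2018.

[15] L. Lovász, "On the Ratio of Optimal Integral and Fractional Covers," *Discrete Math.,* vol. 13, pp. 383-390, 1975.

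[16] D. Maier, "Minimum Covers in the Relational Database Model," *J. ACM,* vol. 27, no. 4, pp. 664-674, 1980.

[17] F. Matúš, "Stochastic Independence, Algebraic Independence and Abstract Connectedness," *Theoretical Computer Science,* vol. 134, pp. 455-471, 1994.

[18] M. Niepert, D. Van Gucht, and M. Gyssens, "On the Conditional Independence Implication Problem: A Lattice-Theoretic Approach," *Proc. 24th Conf. Uncertainty in Artificial Intelligence,* 2008, arXiv:0810.5717.

[19] Z.M. Özsoyoğlu and L.-Y. Yuan, "Reduced MVDs and Minimal Covers," *ACM Trans. Database Systems,* vol. 12, no. 3, pp. 377-394, 1987.

[20] Y. Sagiv, C. Delobel, D.S. Parker, and R. Fagin, "An Equivalence between Relational Database Dependencies and a Fragment of Propositional Logic," *J. ACM,* vol. 28, no. 3, pp. 435-453, 1981.

[21] M. Wild, "The Joy of Implications, aka Pure Horn Functions: Mainly a Survey," arXiv:1411.6432, 2014.

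[22] S.K.M. Wong and C.J. Butz, "Constructing the Dependency Structure of a Multiagent Probabilistic Network," *IEEE Trans. Knowledge and Data Eng.,* vol. 13, no. 3, pp. 395-415, 2001.

[23] D. Zuckerman, "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number," *Theory of Computing,* vol. 3, pp. 103-128, 2007.
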